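# Training with Swap-Regret Loss over All Policies: A Sharp Threshold for the Emergence of No-Swap-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Ozdaglar (2026) proposed training a model on Gaussian noise with a swap-regret loss, so that its deployment leads to correlated equilibrium. They found a Blum–Mansour stationary point of a decoupled objective, in an architecture with a built-in fixed-point layer. We study the global minimizers of the swap-regret loss itself, over all causal policies.

Our first result shows that the fixed point need not be built in. Every minimizer of $\mathbb E\exp(\lambda\cdot\text{Swap-Regret})$ is an approximate Blum–Mansour algorithm. For $d$ actions and $\lambda\le\sqrt{T/d}$, its adversarial swap regret is $O_d(T^{3/4}\lambda^{-1/2})$, which reaches the optimal order $\sqrt T$.

Our second result shows that the squared loss fails. For $d\ge5$, every minimizer of the expected square, or any fixed power, of swap regret has linear *external* regret in the worst case. This happens even though squared external regret trains an optimal no-regret algorithm.

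For the exponential loss the two results meet: with $d\ge5$ fixed, its minimizers are no-swap-regret if and only if $\lambda\sqrt T\to\infty$. After Gaussian smoothing, the positive guarantee extends to approximate minimizers in any architecture.

## 1 Introduction

A learned agent is trained on sampled environments, but it may be deployed against strategic opponents. Regret loss (Park et al., 2024) is an attempt to bridge this gap. One samples loss sequences, computes the model's regret, and minimizes the expectation of a convex function of it. No demonstrations are needed, and the sequences can be pure noise.

Park and Ozdaglar (2026) extend this program to swap regret. They argue that the regret notion in the loss selects the equilibrium concept: external regret gives coarse correlated equilibrium, and swap regret gives correlated equilibrium (CE). In support, they prove that a multi-head attention model has a stationary point implementing the algorithm of Blum and Mansour (2007).

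That theorem leaves the role of the loss undetermined. The architecture already contains the fixed-point computation that turns external regret into swap regret. The analyzed objective also gives the heads independent Gaussian inputs, so the policy that is played never enters it. This raises the question of whether minimizing actual swap regret on noise teaches an unrestricted model to have no swap regret against an adversary.

We show that the answer depends on the convex function applied to the regret. For the square, the answer is no: the global minimizer does not even have sublinear external regret (Theorem 2). For the exponential $e^{\lambda x}$, the answer is yes exactly when $\lambda\gg1/\sqrt T$ (Corollary 2). Above this threshold, the minimizer reproduces both parts of the Blum–Mansour construction. A subgradient of its value function is a Markov matrix whose rows have small total external regret, and the policy is an approximate stationary distribution of that matrix (Theorem 1). Table 1 places these results next to earlier ones.

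**Notation.** The simplex in $\mathbb R^d$ is $\Delta$, with vertices $e_i$, and $\mathcal M$ is the set of row-stochastic $d\times d$ matrices. The space of $d\times d$ matrices with zero diagonal is $\mathcal Z$, with norm $\|M\|=\sum_i\max_j|M_{ij}|$. Inner products of matrices are entrywise. The vectors $g,g_1,g_2,\dots$ are independent $\mathcal N(0,I_d)$. We write $x_+=\max\{x,0\}$, and $O_d$ hides factors depending only on $d$.

## 2 Preliminaries

### 2.1 Learning Environment

There are $d\ge2$ actions and $T$ rounds, with full-information feedback. A *policy* $\pi$ is a sequence of Borel maps $\pi_t:(\mathbb R^d)^{t-1}\to\Delta$. In round $t$ it plays $\pi_t=\pi_t(\ell_1,\dots,\ell_{t-1})$ and pays $\langle\pi_t,\ell_t\rangle$.

Training uses $\ell_t=g_t$. At test time an adversary chooses $\ell_t$ from
$$\mathcal K=\{\ell:\|\ell\|_2\le1/3\}.$$
Losses in $[-1,1]^d$ can be divided by $3\sqrt d$ before they are given to the model, which multiplies our upper bounds by that factor. Policies are deterministic maps, so a bound for all sequences also covers adaptive adversaries.

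### 2.2 Performance Metrics: External and Swap Regret

Define $\Gamma(\pi,\ell)\in\mathcal Z$, the regret matrix $M_t$, and the function $F$ by
$$\Gamma(\pi,\ell)_{ij}=\pi_i(\ell_i-\ell_j),\qquad M_t=\sum_{s\le t}\Gamma(\pi_s,\ell_s),\qquad F(M)=\sum_i\max_jM_{ij}=\max_{P\in\mathcal M}\langle P,M\rangle .$$
Then $\text{Swap-Regret}=F(M_T)$, and the external regret is $\max_j\sum_i(M_T)_{ij}\le F(M_T)$. On $\mathcal Z$, the function $F$ is sublinear and $0\le F(M)\le\|M\|$. For $Q\in\mathcal M$,
$$\langle Q,\Gamma(\pi,\ell)\rangle=\langle\pi-Q^\top\pi,\ell\rangle. \tag{1}$$

Given any $Q_1,\dots,Q_T\in\mathcal M$, view their $i$-th rows as a learner facing the losses $\pi_{t,i}\ell_t$, and let $\mathrm{Reg}_i$ be its external regret. Expanding the definitions gives
$$\text{Swap-Regret}=\sum_{i=1}^d\mathrm{Reg}_i+\sum_{t=1}^T\langle\pi_t-Q_t^\top\pi_t,\ell_t\rangle. \tag{2}$$
The Blum–Mansour algorithm controls the first sum with $d$ no-regret learners. It removes the second by playing a fixed point $\pi_t=Q_t^\top\pi_t$.

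In a repeated finite game, if every player has swap regret at most $\epsilon T$, then the time average of the joint mixed play is an $\epsilon$-CE (Cesa-Bianchi and Lugosi, 2006).

### 2.3 Regret Loss Training

The *swap-regret loss* is
$$\mathcal L_h(\pi)=\mathbb E\,h\big(\text{Swap-Regret}_\pi(g_1,\dots,g_T)\big). \tag{3}$$
This is the general objective of Park and Ozdaglar (2026, Section 2.5), instantiated with swap regret and Gaussian losses. We consider $h(x)=x^p$ with $p\ge1$ and $h(x)=e^{\lambda x}$ with $\lambda>0$. A *global minimizer* minimizes (3) over all policies. One always exists (Lemma 1).

The loss cannot see changes on null sets. We therefore define worst-case regret as an essential supremum over $\mathcal K^T$. Our upper bounds hold on every sequence for *Bellman-optimal* policies, which choose an optimal action at every history. Such policies exist, and every continuous global minimizer is one.

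For external regret, the squared loss works. The following benchmark combines standard arguments (Appendix C).

**Proposition 1.** *Up to null sets, the unique minimizer of expected squared external regret on Gaussian noise is*
$$\pi_{t,j}=\mathbb P\Big(j=\arg\min_k\big(\textstyle\sum_{s<t}\ell_s+\sqrt{T-t+1}\,g\big)_k\Big).$$
*Its external regret is at most $3\sqrt{2T\ln d}$ on every sequence of losses in $[-1,1]^d$.*

| Result | Training objective | Model class | Solution | Fixed point | Worst-case behavior |
|---|---|---|---|---|---|
| Park–Ozdaglar, Thm. 1 | squared external regret | one attention layer | stationary point | not needed | no external regret |
| Park–Ozdaglar, Thm. 2 | squared sum of head regrets, independent inputs | $d$ attention heads | stationary point | built in | no swap regret |
| Theorem 1 | (3), $h=e^{\lambda x}$, $\lambda\sqrt T\to\infty$ | all policies | every global minimizer | learned | no swap regret |
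| Theorem 2 ($d\ge5$) | (3), fixed power or bounded $\lambda\sqrt T$ | all policies | every global minimizer | not learned | linear external regret |

**Table 1.** Guarantees for regret-loss training on the simplex.

## 3 Emergence of Blum–Mansour Dynamics at Global Minimizers

Throughout, let $\bar u=7\sqrt{dT}\ln d$.

**Theorem 1.** *Let $h(x)=e^{\lambda x}$ with $\lambda\le\sqrt{T/d}$, or $h(x)=x^p$ with $2\le p\le T$. Let $\pi$ be a global minimizer of $\mathcal L_h$. There are matrices $Q_t\in\mathcal M$, each depending only on $\ell_1,\dots,\ell_{t-1}$, such that the following hold for almost every sequence in $\mathcal K^T$. They hold for every sequence if $\pi$ is Bellman-optimal.*

*(a) The rows of $Q_t$ satisfy $\sum_i\mathrm{Reg}_i\le\bar u$.*

*(b) For the exponential loss, in every round,*
$$\|\pi_t-Q_t^\top\pi_t\|_2^2\le\frac{2\bar u}{\lambda(T-t+1)} .$$

*(c) The swap regret is at most $\bar u+\sqrt{\bar uT/\lambda}$ for the exponential loss, and at most $4\bar uT/p$ for the power loss.*

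Taking $\lambda=\sqrt{T/d}$ or $p=T$ gives swap regret $O(\sqrt{dT}\ln d)$, which is optimal in $T$. Part (a) holds even for the squared loss. By (2), the fixed point is therefore the only part of the construction that training can fail to learn.

**Proof structure for Theorem 1.** Let $U_n(M)$ be the optimal loss from regret matrix $M$ with $n$ rounds left, converted to units of regret by $h^{-1}$. Policies can be averaged, so $U_n$ is convex. Its subgradients are Markov matrices, and these are the $Q_t$.

The main estimate is that one more round of noise costs little, uniformly in the state:
$$0\le U_n(M)-U_{n-1}(M)\le U_n(0)/n .$$
We prove it by averaging the $n$ policies that each ignore one round. On the other hand, playing $\pi$ exposes the value to the Gaussian variable $\langle\pi-Q^\top\pi,g\rangle$, which costs at least $\frac\lambda2\|\pi-Q^\top\pi\|_2^2$. Comparing the two costs gives (b). Convexity also shows that the nonlinear effect of a bounded loss is at most that of a Gaussian loss, which gives (a). The proof is in Appendix A.

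**Corollary 1.** *Consider a repeated finite game with loss vectors in $\mathcal K$. Suppose each player uses a Bellman-optimal policy for $h(x)=e^{\lambda x}$, with $\lambda\le\sqrt{T/d}$. Then the time-averaged joint play is an $\epsilon$-CE with $\epsilon=O_d\big((\lambda\sqrt T)^{-1/2}\big)$.*

**Remark 1 (Other deviation classes).** Let $\Phi\subseteq\mathcal M$ be closed and convex and contain the identity. The proof applies unchanged to $F(M)=\max_{P\in\Phi}\langle P,M\rangle$. Thus (b) and (c) hold for the $\Phi$-regret loss and $\Phi$-regret, with $Q_t\in\Phi$.

### 3.1 Approximate minimizers in any architecture

Adversarial sequences can be very unlikely under noise, so a nearly optimal model may behave badly on them. Smoothing the model turns the value of its training loss into a worst-case certificate.

**Proposition 2.** *Let $\pi$ be any policy with $\mathbb E\exp(\lambda\,\text{Swap-Regret})\le e^{\lambda B}$ on Gaussian noise, where $B>0$. Put $\alpha=\sqrt{18\lambda B/T}$ and*
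$$\bar\pi_t(\ell_1,\dots,\ell_{t-1})=\mathbb E\,\pi_t(\alpha\ell_1+g_1,\dots,\alpha\ell_{t-1}+g_{t-1}).$$
*Then $\bar\pi$ has swap regret at most $\frac12\sqrt{BT/\lambda}$ on every sequence in $\mathcal K^T$.*

*Proof.* Let $\bar M$ be the regret matrix of $\bar\pi$ on $(\ell_t)$, and let $M$ be that of $\pi$ on $(\alpha\ell_t+g_t)$. Since $g_t$ is centered and independent of $\pi_t$, we have $\mathbb EM=\alpha\bar M$. The shifted input has relative entropy at most $\alpha^2T/18$ with respect to the training law. Jensen's inequality and the Donsker–Varadhan inequality give
$$\alpha F(\bar M)\le\mathbb EF(M)\le B+\frac{\alpha^2T}{18\lambda}=2B .$$
Divide by $\alpha$. ∎

Any model that reaches $B=O(\bar u)$ thus obtains the rate of Theorem 1.

Near the threshold, the loss can also be estimated from few samples. Swap regret is a maximum of $d^d$ martingales whose increments are conditionally Gaussian with variance at most $2$. Hence every policy satisfies $\mathbb E\exp(2\lambda\,\text{Swap-Regret})\le d^de^{4\lambda^2T}$, while its loss is at least $1$. For fixed $d$ and $\lambda\sqrt T$, the number of sequences needed to estimate a policy's loss within a factor of two does not grow with $T$.

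## 4 Linear Regret of Squared Swap-Regret Loss Minimization

**Theorem 2.** *For every $d\ge5$ there are constants $c,C>0$ with the following property. For every $T$ and $h$ as below there is $\zeta>0$ such that every policy with $\mathcal L_h(\pi)\le\min\mathcal L_h+\zeta$ has, on a subset of $\mathcal K^T$ of positive measure, external regret at least*

*(a) $\dfrac{cT}{p^2(1+\ln p)^3}$, if $h(x)=x^p$ and $T\ge Cp^4(1+\ln p)^8$;*

*(b) $c\min\{T,\lambda^{-2}\}$, if $h(x)=e^{\lambda x}$ and $\min\{T,\lambda^{-2}\}\ge C$.*

*In particular, every global minimizer of the squared swap-regret loss has worst-case external regret $\Omega(T)$.*

**Proof structure for Theorem 2.** Consider $p=2$. Under noise, swap regret grows in expectation only when the largest entry in some row of $M_t$ changes position. The learner can avoid this by playing an action whose row already has a clear winner. That includes an action it already regrets.

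The adversary first makes some action $i$ regret another action $j$ by a margin of order $\sqrt T$. It keeps two further actions $a,b$ exactly tied. It then waits until $\tau$ rounds remain, where $\tau/T$ is a small constant. Under noise, playing $i$ until the end would cost only $O(\tau/\sqrt T)$, so the optimal continuation costs no more.

Next the adversary makes $a$ and $b$ the best entries of every other row that the learner uses, and tosses coins between them. A learner that avoids $i$ pays order $\sqrt\tau$ for these coins, which is too much. The minimizer must therefore keep playing $i$, and the adversary penalizes it whenever it does. The main technical step is to show that the adversary's steering changes the continuation cost by much less than $\sqrt\tau$. The proof is in Appendix B.

Theorems 1(c) and 2(b) together give the threshold.

**Corollary 2.** *Fix $d\ge5$. Let $0<\lambda_T\le\sqrt{T/d}$, and let $\pi^{(T)}$ be any global minimizer of $\mathbb E\exp(\lambda_T\,\text{Swap-Regret})$ at horizon $T$. The worst-case swap regret of $\pi^{(T)}$ is $o(T)$ if and only if $\lambda_T\sqrt T\to\infty$. The same equivalence holds for external regret.*

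**Remark 2 (The decoupled objective).** Theorem 2 is consistent with the stationarity theorem of Park and Ozdaglar (2026). Their objective replaces the head inputs $\pi_{t,i}\ell_t$ by independent Gaussian vectors. The model then cannot choose which rows receive noise, and that choice is what the adversary above exploits. In their construction, the swap-regret guarantee comes from the fixed-point layer.

## 5 Conclusion

Swap regret on pure noise is a sufficient training signal for no-swap-regret behavior, with no architectural help, provided the loss is sufficiently risk-averse. For the exponential loss the threshold is exactly $\lambda\asymp1/\sqrt T$. With the squared loss, replacing external regret by swap regret destroys the no-regret property.

Our results concern the objective and say nothing about gradient dynamics. The tolerance $\zeta$ in Theorem 2 is very small, so that theorem describes the limit of training. Its lower bound uses an adversary and does not address self-play.

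Three quantitative questions remain open. With $K=\lambda\sqrt T\ge1$, our bounds are of orders $T/K^2$ and $T/\sqrt K$, and we do not know the exact exponent. For powers, we prove failure for bounded $p$ and success for $\sqrt T\ll p\le T$, but we do not locate the transition. The lower bound also leaves out $d\le4$.

## References

- Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR* 8.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cohen, J., Rosenfeld, E. and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
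- Föllmer, H. and Sondermann, D. (1986). Hedging of non-redundant contingent claims. In *Contributions to Mathematical Economics*.
- Hart, S. and Mas-Colell, A. (2001). A general class of adaptive strategies. *J. Econ. Theory* 98.
- Hazan, E. and Kale, S. (2007). Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NeurIPS*.
- Jacobson, D. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control* 18.
- Mohri, M., Sanford, C., Schneider, J., Vodrahalli, K. and Wu, Y. (2026). Next-token prediction and regret minimization. arXiv:2603.28499.
- Park, C., Liu, X., Ozdaglar, A. and Zhang, K. (2024). Do LLM agents have regret? A case study in online learning and games. arXiv:2403.16843.
- Park, C. and Ozdaglar, A. (2026). Training with (swap) regret loss in a single-layer self-attention model: A case study on the probability simplex. arXiv:2607.23333.
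- Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: From value to algorithms. *NeurIPS*.
- Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- Whittle, P. (1990). *Risk-Sensitive Optimal Control*. Wiley.

## Appendix A. Proof of Theorem 1

For a random variable $X\ge0$, let $\rho(X)=h^{-1}(\mathbb Eh(X))$. This is either $\|X\|_p$ or $\rho_\lambda(X):=\lambda^{-1}\ln\mathbb Ee^{\lambda X}$. In both cases $\rho$ is monotone and convex, $\rho(X)\ge\mathbb EX$, and $\rho(X+s)\le\rho(X)+s$ for constants $s\ge0$. The functional $\rho_\lambda$ is also defined for signed $X$, and it is nondecreasing in $\lambda$.

Define functions on $\mathcal Z$ by $U_0=F$ and
$$U_n(M)=\min_{\pi\in\Delta}V_n(M,\pi),\qquad V_n(M,\pi)=\rho\big(U_{n-1}(M+\Gamma(\pi,g))\big).$$
In round $t$, with $n=T-t+1$ rounds left, the *gap* of a policy is
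$$G_t=V_n(M_{t-1},\pi_t)-U_n(M_{t-1})\ge0 .$$
A policy is Bellman-optimal if all its gaps vanish at every history.

**Lemma 1 (Value function).**

1. *$U_n(M+A)\le U_n(M)+F(A)$ for $A\in\mathcal Z$. In particular, $U_n$ is $1$-Lipschitz.*
2. *$U_n(M)$ is the minimum of $\rho\big(F(M+\sum_{t\le n}\Gamma(\pi_t,g_t))\big)$ over $n$-round policies. A policy minimizes $\mathcal L_h$ if and only if its gaps vanish almost surely. Moreover,*
$$\mathcal L_h(\pi)-\min\mathcal L_h\ge\sum_t\mathbb E[h(G_t)-h(0)]. \tag{4}$$
3. *$U_n$ is convex. For each $M$ there is $Q\in\mathcal M$ with $U_n(M')\ge U_n(M)+\langle Q,M'-M\rangle$ for all $M'\in\mathcal Z$. We call such a $Q$ a subgradient.*

*Proof.* Part 1 follows by induction from the sublinearity of $F$. It makes $V_n$ finite and continuous, so the minimum is attained and has a Borel selector.

For part 2, conditioning on the past and telescoping gives
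$$\mathcal L_h(\pi)-h(U_T(0))=\sum_t\mathbb E\big[h(U_{T-t+1}(M_{t-1})+G_t)-h(U_{T-t+1}(M_{t-1}))\big].$$
The same identity holds for any horizon and initial matrix. The selector makes every term zero. Convexity of $h$ gives (4).

For part 3, average optimal policies for two initial matrices, viewing the policies as functions of the noise. The final regret matrix is then the corresponding average, and $F$ and $\rho$ are convex. Hence $U_n$ is convex. By part 1, a subgradient $P\in\mathcal Z$ in the usual sense satisfies $\langle P,A\rangle\le F(A)$ for all $A\in\mathcal Z$. By separation, $P$ is the off-diagonal part of some $Q\in\mathcal M$. ∎

The gaps of a continuous policy are continuous. A continuous global minimizer is therefore Bellman-optimal.

**Lemma 2 (Cost of one more round).** *For all $M\in\mathcal Z$ and $n\ge1$,*
$$U_{n-1}(M)\le U_n(M)\le U_{n-1}(M)+U_n(0)/n .$$

*Proof.* The first inequality follows from $\rho\ge\mathbb E$, the convexity of $U_{n-1}$, and $\mathbb E\Gamma(\pi,g)=0$.

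For the second, let $\pi'$ be optimal for $U_{n-1}(M)$ and let $\pi''$ be optimal for $U_n(0)$. For each $s\in\{1,\dots,n\}$, define an $n$-round policy $\pi^s$ as follows. In round $s$ it plays $\pi''_s(g_1,\dots,g_{s-1})$. In the other rounds it runs $\pi'$ on the sequence with $g_s$ deleted.

Let $N^s$ be the regret matrix of $\pi'$ on this shortened sequence, and let $N''$ be that of $\pi''$ on the full sequence. Starting from $M$, the average of $\pi^1,\dots,\pi^n$ ends at
$$\frac1n\sum_{s=1}^n(M+N^s)+\frac1nN'' .$$
Put $X_s=F(M+N^s)$ and $X_0=F(N'')$. By sublinearity,
$$U_n(M)\le\rho\Big(\frac1n\sum_{s=0}^nX_s\Big).$$
Here $\rho(X_s)=U_{n-1}(M)$ for $s\ge1$, and $\rho(X_0)=U_n(0)$. It remains to bound the right side by $\frac1n\sum_{s=0}^n\rho(X_s)$.

For powers, this is Minkowski's inequality. For the exponential we use the inequality of Finner (1992): if nonnegative functions $f_s$ depend on independent random vectors, and each vector is an argument of exactly $n$ of the functions, then
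$$\mathbb E\prod_sf_s^{1/n}\le\prod_s(\mathbb Ef_s)^{1/n}.$$
It applies to $f_s=e^{\lambda X_s}$, $0\le s\le n$, because $X_s$ does not depend on $g_s$ for $s\ge1$. ∎

**Lemma 3 (One step).** *Fix $M\in\mathcal Z$ and $\pi\in\Delta$, and let $Q$ be a subgradient of $U_{n-1}$ at $M$. Put $v=\pi-Q^\top\pi$, $Y=V_n(M,\pi)$ and $a=Y-U_{n-1}(M)$. Then*
$$U_{n-1}(M+\Gamma(\pi,\ell))\le Y+\langle v,\ell\rangle\qquad\text{for all }\ell\in\mathcal K. \tag{5}$$
*Moreover, $\|v\|_2^2\le2a/\lambda$ for the exponential loss, and $\|v\|_2^2\le9aY/p$ for the power loss with $p\ge2$.*

*Proof.* By (1), the function
$$r(x)=U_{n-1}(M+\Gamma(\pi,x))-U_{n-1}(M)-\langle v,x\rangle$$
is convex and nonnegative, with $r(0)=0$. Since $\rho\ge\mathbb E$, we have $\mathbb Er(g)\le a$.

The positive part of a standard normal variable has mean greater than $1/3$. Hence each $\ell\in\mathcal K$ equals $\mathbb E[\theta g\mathbf 1\{\langle g,\ell\rangle>0\}]$ for some $\theta\in[0,1]$. By Jensen's inequality,
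$$r(\ell)\le\mathbb E\,r(\theta g\mathbf 1\{\langle g,\ell\rangle>0\})\le\mathbb Er(g)\le a .$$
This is (5).

Let $X=U_{n-1}(M+\Gamma(\pi,g))$, so that $\rho(X)=Y$ and $X\ge Y-a+\langle v,g\rangle$. For the exponential loss this gives $a\ge\rho_\lambda(\langle v,g\rangle)=\lambda\|v\|_2^2/2$.

For the power loss, apply Hölder's inequality to $X$ and the density $\exp(\langle\mu,g\rangle-\|\mu\|_2^2/2)$. For every $\mu\in\mathbb R^d$,
$$Y-a+\langle v,\mu\rangle\le Y\exp\Big(\frac{\|\mu\|_2^2}{2(p-1)}\Big).$$
If $a=0$, letting $\mu\to0$ shows that $v=0$. Otherwise $0<a\le Y$. Take $\mu$ in the direction of $v$, with $\|\mu\|_2^2=2(p-1)a/Y$. Since $e^x\le1+2x$ on $[0,1]$, we obtain $\|v\|_2\|\mu\|_2\le3a$. The claim follows from $2(p-1)\ge p$. ∎

**Lemma 4 (Optimal training value).** *Under the assumptions of Theorem 1, $U_n(0)\le\bar u$ for all $n\le T$.*

*Proof.* By Lemma 2 it suffices to treat $n=T$. Exponential weights with step size $\eta$ has regret at most $\frac{\ln d}\eta+\frac\eta2\sum_t\|x_t\|_\infty^2$ on arbitrary real loss vectors $x_t$, by the usual proof through Hoeffding's lemma. By (2), the Blum–Mansour algorithm with these learners satisfies
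$$F(M_T)\le\frac{d\ln d}{\eta}+\frac\eta2\sum_t\|g_t\|_\infty^2 .$$
We have $\mathbb E\exp(\|g\|_\infty^2/4)\le\sqrt2\,d\le d^{3/2}$. If $\lambda\eta\le1/2$, Jensen's inequality therefore gives $\rho_\lambda(F(M_T))\le(d/\eta+3\eta T)\ln d$. Choosing $\eta=\min\{\sqrt{d/(3T)},1/(2\lambda)\}$ yields
$$\rho_\lambda(F(M_T))\le(2\sqrt{3dT}+2\lambda d)\ln d\le6\sqrt{dT}\ln d .$$
For powers, the inequality $y_+^p\le(p/(e\lambda))^pe^{\lambda y}$ gives $\|X\|_p\le\rho_\lambda(X)+p/(e\lambda)$ for $X\ge0$. Take $\lambda=\sqrt{T/d}$ and use $p\le T$. ∎

**Proof of Theorem 1.** Let $Q_t$ be a subgradient of $U_{T-t}$ at $M_{t-1}$. Put $v_t=\pi_t-Q_t^\top\pi_t$ and $Y_t=U_{T-t}(M_t)$. Consider a sequence in $\mathcal K^T$ along which all gaps vanish. By Lemma 1, almost every sequence has this property.

In round $t$, Lemma 3 applies with $Y=Y_{t-1}$. By Lemmas 2 and 4, its parameter $a=a_t$ is at most $\bar u/(T-t+1)$. This proves (b).

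Inequality (5) reads $Y_t\le Y_{t-1}+\langle v_t,\ell_t\rangle$. Since $Y_0\le\bar u$ and $Y_T=F(M_T)$,
$$F(M_T)\le\bar u+\sum_t\langle v_t,\ell_t\rangle .$$
By (2), this is (a).

For the exponential loss, (b) bounds the last sum by $\frac13\sqrt{2\bar u/\lambda}\cdot2\sqrt T\le\sqrt{\bar uT/\lambda}$. For the power loss, Lemma 3 gives $Y_t\le Y_{t-1}+\sqrt{a_tY_{t-1}/p}$, and hence $\sqrt{Y_t}\le\sqrt{Y_{t-1}}+\frac12\sqrt{a_t/p}$. Summing gives $Y_T\le\bar u(1+\sqrt{T/p})^2\le4\bar uT/p$. This proves (c). ∎

## Appendix B. Proof of Theorem 2

We treat both losses together. For the power loss, set $\kappa=p$ and $N=T$. For the exponential loss, set $\kappa=1$ and $N=\min\{T,\lfloor\lambda^{-2}\rfloor\}$. Let $L=1+\ln\kappa$. We show that the regret is at least $cN/(\kappa^2L^3)$ whenever $N\ge C\kappa^4L^8$. All constants in this appendix depend only on $d$. Lemmas 1 and 2 and inequality (5) hold for all $p\ge1$ and $\lambda>0$.

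Fix
$$\sigma=\frac15,\qquad c_1=\frac{\sigma}{6d},\qquad m=\frac{c_1\sqrt N}{6},\qquad D=\frac{4\sqrt N}{c_1}.$$
Say that $M\in\mathcal Z$ has *margin $s$ at $(i,j)$*, where $i\ne j$, if $M_{ij}\ge M_{ik}+s$ for all $k\ne j$. Taking $k=i$ shows that in this case $F(M)\ge s$.

### B.1 A margin makes the remaining rounds cheap

**Lemma 5.** *There is $C_0\ge1$ such that, if $M$ has margin $m$ at $(i,j)$ and $n\le(m/\kappa)^2$, then $U_n(M)\le F(M)+C_0\kappa n/m$.*

*Proof.* Play $e_i$ in all $n$ rounds, and let $S=g_1+\dots+g_n$. Only row $i$ changes. The final swap regret is at most $F(M)+\xi$, where
$$\xi=S_i-S_j+(2\|S\|_\infty-m)_+ .$$
Since $(2x-m)_+\le x^2/m$, we have $\mathbb E\xi\le dn/m$. Also $|\xi|\le4\|S\|_2$.

Let $\theta=\kappa/m$, so that $\theta\sqrt n\le1$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$\rho_\theta(\xi)\le\mathbb E\xi+\theta\,\mathbb E[\xi^2e^{\theta|\xi|}]\le C_1\kappa n/m .$$
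For the exponential loss, $\lambda\le1/\sqrt N\le\theta$, and we are done.

For the power loss, write $f=F(M)\ge m$, so that $p/f\le\theta$. From $0\le f+\xi\le fe^{\xi/f}$ we get
$$\|f+\xi\|_p\le f\exp\big(\rho_{p/f}(\xi)/f\big)\le f\exp\Big(\frac{C_1\kappa n}{mf}\Big).$$
The last exponent is at most $C_1$, so the right side is at most $f+e^{C_1}C_1\kappa n/m$. ∎

### B.2 Reduction to finitely many loss vectors

Let $\mathcal A$ be the set of vectors in $\{0,\pm\sigma\}^d$ with at most two nonzero entries. Let $\Omega$ be the set of sequences $\omega$ with $\|\omega_t\|_2\le1/(20T^2)$ for all $t$. Then $\mathcal A^T+\Omega\subseteq\mathcal K^T$.

Call a sequence *bad* if some gap of $\pi$ along it exceeds $1/(2T)$. The Gaussian density is bounded below on $\mathcal K^T$. By (4), for small enough $\zeta$ the bad sequences in $\mathcal K^T$ have volume less than $\mathrm{vol}(\Omega)/|\mathcal A|^T$. Hence, for a set of $\omega\in\Omega$ of positive measure, no sequence in $\mathcal A^T+\omega$ is bad.

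Fix such an $\omega$, and consider the policy $\ell\mapsto\pi(\ell+\omega)$ on $\mathcal A^T$. From now on, $\pi_t$ and $M_t$ refer to this policy and the losses $\ell_t$. Its regret matrices are within $1/(10T)$ of those of $\pi$ on $\ell+\omega$. Apply (5) at the latter matrices to $x$ and $-x$, and use the Lipschitz property. With $n=T-t+1$, we obtain
$$\frac12\sum_{\pm}U_{n-1}\big(M_{t-1}\pm\Gamma(\pi_t,x)\big)\le U_n(M_{t-1})+\frac1T\qquad(x\in\mathcal A). \tag{6}$$
This is the only consequence of optimality that we use.

It suffices to find, for each such $\omega$, a sequence in $\mathcal A^T$ with regret of order at least $N/(\kappa^2L^3)$. Adding $\omega$ changes the regret by less than $1$. Since $\mathcal A^T$ is finite, a single sequence then works for a set of $\omega$ of positive measure.

### B.3 Creating a margin

Play zero losses until $N$ rounds remain. For the next $N_1=\lfloor N/2\rfloor$ rounds, play $\ell_t=\sigma\varepsilon_t\phi$, where $\phi=e_1-e_2$ and the $\varepsilon_t$ are independent uniform signs. Let $Y_r=\sigma\sum_t\pi_{t,r}\varepsilon_t$. After these rounds, $M_{rk}=Y_r(\phi_r-\phi_k)$.

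The $Y_r$ are centered, and $\mathbb E\|Y\|_2^2\le N$. Their sum is $\sigma\sum_t\varepsilon_t$. By Khintchine's inequality, a sum of $n$ signs has expected absolute value at least $\sqrt{n/3}$. Hence some $i$ satisfies
$$\mathbb E(Y_i)_+=\mathbb E(-Y_i)_+\ge\frac{\sigma\sqrt{N_1/3}}{2d}\ge c_1\sqrt N .$$
If $i\ne2$, put $j=2$ and $X=(Y_i)_+$. If $i=2$, put $j=1$ and $X=(-Y_i)_+$. By averaging, some outcome of the signs satisfies
$$X-\frac{c_1}{2\sqrt N}\|Y\|_2^2\ge\frac{c_1\sqrt N}{2}=3m .$$
Fix this outcome. Since $X\le\|Y\|_2$, it also satisfies $\|Y\|_2\le D/2$.

Because $d\ge5$, we can choose distinct actions $a,b\notin\{1,2,i\}$. The current matrix has three properties:

- It has margin $3m$ at $(i,j)$.
- Any two entries in the same row differ by at most $D$.
- Its columns $a$ and $b$ are equal.

### B.4 The final phase

For a small constant $\gamma_0\in(0,1/2]$ to be chosen below, set
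$$\gamma=\frac{\gamma_0}{L},\qquad\tau=\Big\lfloor\Big(\frac{\gamma m}{\kappa}\Big)^2\Big\rfloor,\qquad\beta=C_0\gamma\sqrt\tau,\qquad\nu=\frac\gamma d,\qquad\delta=\frac{\nu m}{2dD},\qquad n_c=\frac{2dD}{\sigma\nu}.$$
Then $\tau\le N/2$ and $\nu\le1/10$. Once $\gamma_0$ is fixed, taking $C$ large ensures that $\sqrt\tau\ge\gamma m/(2\kappa)$, $\beta\ge1$ and $n_c\le\tau/100$. By Lemma 5,
$$U_n(M)\le F(M)+\beta\quad\text{whenever $n\le\tau$ and $M$ has margin $m$ at $(i,j)$.} \tag{7}$$

Play zero losses until $\tau$ rounds remain. From then on the adversary keeps an auxiliary matrix $B_t\in\mathcal Z$, initially equal to $M_t$. For each row $r$ of $B$, write
$$z_r=\tfrac12(B_{ra}+B_{rb}),\qquad o_r=\max_{k\notin\{a,b\}}B_{rk}.$$
Call row $r$ *cleared* if $z_r\ge o_r$. Let $w_t$ be the mass of $\pi_t$ on the uncleared rows of $B_{t-1}$. In each round, draw a fresh sign $\varepsilon_t$ and use the first rule that applies.

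1. **Penalty round.** If $\pi_{t,i}\ge\delta$, play $\ell_t=\sigma e_i$.
2. **Clearing round.** If $w_t\ge\nu$, play $\ell_t=-\sigma(e_a+e_b)$.
3. **Coin round.** Otherwise, play $\ell_t=\sigma\varepsilon_t(e_a-e_b)$.

Add $\Gamma(\pi_t,\ell_t)$ to $B$, except that uncleared rows are left unchanged in coin rounds.

**(i) Invariants.** The difference $o_r-z_r$ is unchanged in coin rounds and does not increase in penalty rounds. It falls by $\sigma\pi_{t,r}$ in clearing rounds. So cleared rows stay cleared, and uncleared rows always satisfy $B_{ra}=B_{rb}$.

While a row is uncleared, $o_r-z_r$ can fall by at most $D+\sigma\le2D$ in total. Each clearing round lowers the sum over uncleared rows by at least $\sigma\nu$. There are therefore at most $n_c$ clearing rounds.

Row $i$ is uncleared as long as its margin is positive. The margin can then fall only in clearing rounds, by at most $\sigma\delta$ each time. Since $\sigma\delta n_c=m$, the matrix $B_t$ always has margin $2m$ at $(i,j)$.

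The first invariant also gives the decomposition
$$F(B)=\bar F(B)+H(B),\qquad\bar F(B)=\sum_r\max\{o_r,z_r\},\qquad H(B)=\frac12\sum_r|B_{ra}-B_{rb}| .$$
The term $H$ starts at $0$ and changes only in coin rounds. In a coin round, $\bar F$ changes by $\sum_{r\text{ cleared}}\pi_{t,r}\ell_{t,r}$, which has conditional mean zero.

**(ii) The discarded increments.** Let $R=\max_t\|M_t-B_t\|$. Row $r$ of $M_t-B_t$ is a scalar martingale times a fixed vector with entries in $[-2,2]$. The increments of this martingale are at most $\sigma\nu$ in absolute value. By Doob's inequality,
$$\mathbb ER\le4d\sigma\nu\sqrt\tau\le\beta. \tag{8}$$

**(iii) The potential.** Define
$$\Psi_t=U_{T-t}(M_t)-\bar F(B_t).$$
By (7), it starts at a value of at most $\beta$. It ends at $\Psi_T\ge H(B_T)-R$. By (6), its expected total increase over the coin rounds is at most $1$. The next lemma bounds its increase in the other rounds.

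**Lemma 6.** *On every path, the increments of $\Psi$ in penalty and clearing rounds sum to at most $8d(2\beta+4R)\ln(1+D/\beta)$.*

*Proof.* Let $A$ be the complement of $\{i\}$ in a penalty round, and let $A=\{a,b\}$ in a clearing round. Up to a constant vector, $\ell_t=-\sigma\mathbf 1_A$. Both $M$ and $B$ therefore change by $\sum_r\sigma\pi_{t,r}J_r$, where $J_r=\Gamma(e_r,-\mathbf 1_A)$. Define
$$y_r=\Big(\max_{k\notin A}B_{rk}-\max_{k\in A}B_{rk}\Big)_+ .$$
For $s\ge0$, adding $sJ_r$ changes only row $r$, and
$$F(B+sJ_r)-F(B)=(s-y_r)_+-s\mathbf 1_A(r). \tag{9}$$

Use primes for values after the round, so that $y_r'=(y_r-\sigma\pi_{t,r})_+$. Let $n=T-t+1$, let $Q$ be a subgradient of $U_{n-1}$ at $M'$, and put $q_r=\sum_{k\in A}Q_{rk}\in[0,1]$. Then $\langle Q,J_r\rangle=q_r-\mathbf 1_A(r)$. Since $U_n\ge U_{n-1}$,
$$U_{n-1}(M')-U_n(M)\le\langle Q,M'-M\rangle .$$
The term $H$ does not change in this round, so (9) gives
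$$\Psi_t-\Psi_{t-1}\le\sum_r\big[\sigma\pi_{t,r}q_r-(\sigma\pi_{t,r}-y_r)_+\big]\le\sum_rq_r(y_r-y_r'). \tag{10}$$

We next bound $q_r$ when $y_r'>0$. Let $s=y_r'/2$. The matrix $B'+sJ_r$ has margin $m$ at $(i,j)$. This is immediate for $r\ne i$. If $r=i$, the round must be a clearing round, and $y_i'\ge2m$ is the lead of column $j$ over columns $a$ and $b$. Half of this lead remains.

By (7), (9), the Lipschitz property and $U_{n-1}\ge F$,
$$\begin{aligned}s(q_r-\mathbf 1_A(r))&\le U_{n-1}(M'+sJ_r)-U_{n-1}(M')\\&\le F(B'+sJ_r)-F(B')+\beta+2R\\&=-s\mathbf 1_A(r)+\beta+2R .\end{aligned}$$
Put $\theta=2\beta+4R$. Then $q_r\le\min\{1,\theta/y_r'\}$. Since $\theta\ge\beta$ and $y_r-y_r'\le1\le\beta$, it follows that
$$q_r\le\frac{2\theta}{y_r'+\beta}\le\frac{4\theta}{y_r+\beta}.$$
This bound also holds when $y_r'=0$. Hence
$$q_r(y_r-y_r')\le4\theta\int_{y_r'}^{y_r}\frac{dx}{x+\beta}.$$

Now fix $r$ and one of the two sets $A$. The quantity $y_r$ starts at a value of at most $D$ and never increases, in rounds of any type. Indeed, it is zero once row $r$ is cleared. Before that, coin rounds leave the row unchanged, and the other rounds only lower column $i$ or raise columns $a,b$ relative to the rest.

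The intervals $[y_r',y_r]$ therefore have disjoint interiors. Summing (10) over time and over the $2d$ pairs $(r,A)$ proves the lemma. ∎

**(iv) Many rounds are penalty rounds.** Combining (iii), (8) and Lemma 6 gives
$$\mathbb EH(B_T)\le3\beta+48d\beta\ln(1+D/\beta).$$
We have $D/\beta=O(\kappa/\gamma^2)$ and $\beta=C_0\gamma_0\sqrt\tau/L$. The right side is thus $O\big(\gamma_0(1+\ln(1/\gamma_0))\sqrt\tau\big)$. Choose $\gamma_0$ small enough that
$$\mathbb EH(B_T)\le\sigma\sqrt\tau/10. \tag{11}$$

Let $\chi_t=1-w_t$ in coin rounds and $\chi_t=0$ otherwise. This process is predictable. By the triangle inequality, $H(B_T)\ge\sigma|\sum_t\chi_t\varepsilon_t|$, where the sum runs over the last $\tau$ rounds. Therefore
$$\frac{\mathbb EH(B_T)}{\sigma}\ge\mathbb E\Big|\sum_t\varepsilon_t\Big|-\mathbb E\Big|\sum_t(1-\chi_t)\varepsilon_t\Big|\ge\sqrt{\tau/3}-\Big(\mathbb E\sum_t(1-\chi_t)^2\Big)^{1/2}.$$
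With (11), this gives $\mathbb E\sum_t(1-\chi_t)^2\ge\tau/5$. Coin rounds contribute at most $\nu^2\tau\le\tau/100$ to this sum, and clearing rounds contribute at most $n_c\le\tau/100$. The expected number of penalty rounds is therefore at least $\tau/6$.

**Conclusion.** The regret against action $j$ is $\sum_r(M_t)_{rj}$. It is at least $-dD$ when the final phase begins. It rises by at least $\sigma\delta$ in each penalty round, falls by at most $\sigma$ in each clearing round, and has mean-zero increments in coin rounds. Its final expectation is at least
$$\frac{\sigma\delta\tau}{6}-\sigma n_c-dD .$$
The first term is of order $N/(\kappa^2L^3)$, and the other two are $O(L\sqrt N)$. For $N\ge C\kappa^4L^8$ with $C$ large, the total is at least half of the first term. Some outcome of the signs attains at least the expectation. By Section B.2, this proves Theorem 2. ∎

## Appendix C. Proof of Proposition 1

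Let $W_n(s)=\mathbb E\min_k(s+\sqrt n\,g)_k$ and $S_t=\sum_{s\le t}\ell_s$. The stated policy is $\pi^*_t=\nabla W_{T-t+1}(S_{t-1})$.

Under the training law, Gaussian integration by parts in $g_t$ gives
$$\mathbb E\big[\langle\pi_t,g_t\rangle\min_kS_{T,k}\big]=\mathbb E\langle\pi_t,\pi_t^*\rangle .$$
The variables $\langle\pi_t,g_t\rangle$ are orthogonal, with second moments $\mathbb E\|\pi_t\|_2^2$. Expanding the square yields
$$\mathbb E[\text{Regret}^2]=\sum_t\mathbb E\|\pi_t-\pi_t^*\|_2^2+\text{a term independent of }\pi .$$
This proves optimality and uniqueness.

The regret bound follows the argument of Abernethy et al. (2014). The Hessian of $W_n$ has nonnegative off-diagonal entries and zero row sums. Its trace is $n^{-1/2}\mathbb E\langle g,e_J\rangle\ge-\sqrt{2\ln d/n}$, where $J$ is the minimizing index. The absolute values of its entries thus sum to at most $2\sqrt{2\ln d/n}$.

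Concavity gives $W_{n-1}\ge W_n$. For $n=T-t+1$ and $\|\ell_t\|_\infty\le1$, Taylor's theorem now gives
$$W_{n-1}(S_t)\ge W_n(S_{t-1})+\langle\pi_t^*,\ell_t\rangle-\sqrt{2\ln d/n}.$$
Sum over $t$, and use $W_0(S_T)=\min_kS_{T,k}$ and $W_T(0)\ge-\sqrt{2T\ln d}$. ∎

## Appendix D. Additional Background

### D.1 Literature Review

**Learning no-regret behavior from data.** Park et al. (2024) introduced regret loss. Their general guarantee concerns a limit in which the loss approaches the maximum regret over sequences, and their optimization results concern single-layer attention. Park and Ozdaglar (2026) is the closest work and the source of the swap-regret loss. Mohri et al. (2026) show that a next-token predictor can be modified slightly to obtain low external regret, by switching to a known algorithm when regret becomes large. Rakhlin and Sridharan (2017) relate martingale tail bounds to the existence of strategies with pathwise regret bounds. We are not aware of an earlier analysis of the global minimizers of (3).

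**Fixed points and potentials.** Choosing an action that cancels the gradient of a convex potential goes back to Blackwell (1956) and Hart and Mas-Colell (2001). Hazan and Kale (2007) show that no-regret algorithms for a class of deviations can be used to compute approximate fixed points of those deviations. In Theorem 1, both the potential and the cancellation are consequences of optimality on noise.

**Borrowed tools.** The link between exponential costs and adversarial disturbances is classical in control (Jacobson, 1973; Whittle, 1990). Proposition 2 combines that link with randomized smoothing, in the spirit of Cohen et al. (2019). Theorem 1 concerns the unsmoothed policy and relies on the uniform estimate of Lemma 2. The projection argument in Proposition 1 is quadratic hedging (Föllmer and Sondermann, 1986). The policy it produces is the Gaussian version of random playout (Rakhlin et al., 2012).
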